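\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\bs{X}}\newcommand{\bP}{\bs{P}}
\newcommand{\bW}{\bs{W}}\newcommand{\bZ}{\bs{Z}}
\newcommand{\bb}{\bs{b}}\newcommand{\be}{\bs{e}}\newcommand{\bff}{\bs{f}}
\newcommand{\bu}{\bs{u}}\newcommand{\bv}{\bs{v}}\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}\newcommand{\by}{\bs{y}}\newcommand{\bz}{\bs{z}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\hbbeta}{\widehat{\bs{\beta}}}\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\tbbeta}{\widetilde{\bs{\beta}}}\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\bep}{\bs{\varepsilon}}\newcommand{\bxi}{\bs{\xi}}\newcommand{\bmu}{\bs{\mu}}
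\newcommand{\bD}{\bs{\Delta}}\newcommand{\tD}{\widetilde{\bs{\Delta}}}
\newcommand{\bG}{\bs{\Gamma}}
\newcommand{\lam}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\mathrm{Risk}}\newcommand{\RI}{\mathrm{RI}}
\newcommand{\scrP}{\mathscr{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Exact Worst-Case Prediction Risk of Concave Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhang showed that the global solution of least squares with a bounded concave
penalty has a prediction bound in which the design does not appear. We ask for the best constant in
such a bound and for the penalty that makes it smallest. For the $\ell_0$, MCP, SCAD and
capped-$\ell_1$ penalties, under a lower bound on the slope at zero, the largest risk over all
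designs and all $s$-sparse targets is asymptotically $G(\kappa)\,2\sigma^2s\ln(p/s)/n$. Here
$\kappa$ is the normalized height of the penalty and $G$ is an explicit function with transitions at
$\kappa=2$ and $\kappa=8$. The shape of the penalty plays no role. The minimum of $G$ is $4$, and on a
single design no nondecreasing subadditive penalty does better. Even a penalty chosen after seeing the data
loses a factor of two to the minimax risk. For $\ell_0$ selection with nonorthogonal predictors, the
optimal cost per variable is $4\sigma^2\ln p$, with risk inflation $8\ln p$, whereas the customary
$2\sigma^2\ln p$ has risk inflation of order $(\ln p)^2/\ln\ln p$.
\end{abstract}

\section{Introduction}

Consider the linear model
\[
\by=\bX\bbeta+\bep,\qquad \bep\sim N(0,\sigma^2\bs{I}_{n\times n}),
\]
with a deterministic $n\times p$ design whose columns have length $\sqrt n$. Given a penalty
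$\rho$, we estimate $\bX\bbeta$ by $\bX\hbbeta$, where
\begin{equation}\label{eq:est}
\hbbeta\in\argmin_{\bb\in\R^p}\Big\{\frac1{2n}\|\by-\bX\bb\|_2^2+\sum_{j=1}^p\rho(b_j)\Big\}.
\end{equation}

Zhang and Zhang \cite{ZZ} developed a theory of this global solution for all nondecreasing subadditive
penalties. Most of their results involve the conditioning of $\bX$, but their Corollary~1 is an exception.
Suppose that zero would solve (\ref{eq:est}) if the response were $\bep/\eta$, where $\eta<1$. They call this $\eta$
null consistency, and they prove that it implies
\begin{equation}\label{eq:ZZ}
\|\bX\hbbeta-\bX\bbeta\|_2^2/n\le\frac{1+\eta}{1-\eta}\cdot2\sup_t\rho(t)\cdot\|\bbeta\|_0 .
\end{equation}
The two factors pull in opposite directions, since a lower penalty forces $\eta$ toward one. It is
natural to ask whether this trade-off is real, what the true worst-case risk of a given penalty is, and which
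member of the whole class is best when nothing is assumed about the design. These are the questions
studied here.

\section{Survey of Existing Design-Free Prediction Results}

\subsection{Terminologies}

A \emph{penalty} is a function $\rho$ that vanishes at zero, is even, and is nondecreasing and subadditive on
$[0,\infty)$. This is the class of \cite{ZZ}. We write $\|\rho(\bb)\|_1=\sum_j\rho(b_j)$, and $\bP_A$ for the
orthogonal projection onto the span of the columns indexed by $A$. Statements about $\hbbeta$ apply to every
measurable choice of a global minimizer, whenever minimizers exist.

For a sparsity level $1\le s\le p/e$, not necessarily an integer, put
\[
L=\ln(p/s),\qquad \lam_0=\sigma\sqrt{2L/n}.
\]
For $s=1$ this is the universal threshold level. The risk and the worst-case risk are
\[
\Risk(\rho;\bX,\bbeta)=E\|\bX\hbbeta-\bX\bbeta\|_2^2/n,\qquad
\Risk^*(\rho)=\sup_{\bX}\sup_{\|\bbeta\|_0\le s}\Risk(\rho;\bX,\bbeta).
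\]
For the $\ell_0$ criterion $\|\by-\bX\bb\|_2^2+\Lambda\sigma^2\|\bb\|_0$, the worst-case \emph{risk inflation} is
\[
\RI(\Lambda)=\sup_{\bX,\bbeta}\frac{E\|\bX\hbbeta-\bX\bbeta\|_2^2}{\sigma^2(1+\|\bbeta\|_0)} .
\]

\subsection{Previous Results}

For orthogonal designs and $s/p\to0$, the minimax risk is $(1+o(1))\lam_0^2s$ \cite{DJHS}. This
constant is attained by suitable model selection criteria \cite{WZ}, and SLOPE attains it for
Gaussian designs with independent entries as well \cite{SC}. Sharper rates for concave penalties
under restricted eigenvalue conditions are given in \cite{FZ}.

Foster and George \cite{FG} introduced risk inflation. They showed that $\Lambda=2\ln p$, their
criterion RIC, is asymptotically optimal for orthogonal predictors, and they gave bounds on the
optimal $\Lambda$ for nonorthogonal ones. Risk bounds of the right order for $\ell_0$-type criteria on arbitrary
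designs appear in \cite{BM01,BTW,AG}. The best constant we know of is that of Birg\'e and Massart
\cite{BM07}. For $\Lambda=2\kappa L$ with $\kappa>1$, their oracle inequality gives
$\{\kappa^2/(\kappa-1)\}\lam_0^2s$ to leading order, and they recommend about twice the minimal
penalty. We will see that this bound is exact for $\kappa\le2$ and is not exact for any $\kappa>2$.

For continuous penalties such as SCAD \cite{FL} and the MCP \cite{Zhang}, the null consistency needed in (\ref{eq:ZZ}) is
verified in \cite{ZZ} under an upper eigenvalue condition. The MCP with $\gamma=1$ is an exact
relaxation of the $\ell_0$ penalty \cite{SBA}, and She \cite{She} used this minorant to control the noise term
for general thresholding penalties, with unspecified constants.

On the negative side, Zhang, Wainwright and Jordan \cite{ZWJ} built a block design on which separable penalties
have \emph{local} minimizers with a slow rate. Computational obstacles are given in \cite{FKT}. These results do not bound the risk of the
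global solution from below.

\section{High-Level Description of Main Results}

Measure the height of a penalty by $\kappa=2\sup_t\rho(t)/\lam_0^2$, and define
\begin{equation}\label{eq:G}
G(\kappa)=\begin{cases}
\infty, & 0\le\kappa\le1,\\[2pt]
\kappa^2/(\kappa-1), & 1<\kappa\le2,\\[2pt]
2\kappa^2/\big(3\kappa-2\sqrt{2\kappa}\big), & 2\le\kappa\le8,\\[2pt]
\kappa, & \kappa\ge8 .
\end{cases}
\end{equation}
This function decreases on $(1,2]$ to $G(2)=4$ and increases afterwards. Our main result is
$\Risk^*(\rho)=(G(\kappa)+o(1))\lam_0^2s$ for the usual bounded penalties. It holds for the $\ell_0$ penalty with every $\kappa>1$.
For the MCP, SCAD and capped-$\ell_1$ penalties it holds when the slope at zero is at least $\lam_0$ and $\kappa\le2$,
and for every $\kappa>1$ when the slope is at least $1.25\lam_0$. In the remaining window of slopes we determine
the risk only within a factor of $8/7$.

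The three finite branches of (\ref{eq:G}) have a simple explanation. Measure lengths in units of $\lam_0$. Suppose
that a component of the signal can be reproduced, with an error of length $B$, by any one of
about $p/s$ decoy variables. The solution picks the decoy whose error is best aligned with the noise. It
suffers a loss $B^2$, while the criterion rises by only $B^2-2B+\kappa$. The true model costs $\kappa s$, so
decoys can produce a total loss
\begin{equation}\label{eq:heur}
\kappa s\,B^2/(B^2-2B+\kappa).
\end{equation}
This is largest at $B=\kappa$, which gives the first branch. If $B>\sqrt{2\kappa}$, however, the criterion prefers
the average of two decoys, and the constraint $B\le\sqrt{2\kappa}$ gives the second branch. For
$\kappa\ge8$ it is more damaging to make the solution miss the signal altogether.

Subsection~\ref{sec:upper} shows that no design is worse. The difficulty is that a general design offers no
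visible second decoy to average with. We create one by removing from the noise the information carried by the
solution, solving the problem again, and comparing the first solution with a midpoint of the two.

Subsection~\ref{sec:lower} turns (\ref{eq:heur}) into a lower bound for all penalties at once. A penalty either
becomes large or is nearly flat over some long range of arguments, and nearly collinear columns can move
the coefficients into that range. Subsection~\ref{sec:RI} draws the consequences for risk inflation.

\section{Technical Statements of the Main Results}

\subsection{General Assumptions and Definitions}

We describe a penalty through its rescaled version $r$, and we write $m$ for the shape of the MCP:
\[
r(x)=2\rho(\lam_0x)/\lam_0^2,\qquad m(x)=1-(1-|x|)_+^2 .
\]

\begin{definition}
For $\kappa>1$ and $1\le\tau\le\infty$, the class $\scrP(\kappa,\tau)$ consists of the penalties with
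\begin{equation}\label{eq:class}
\kappa\,m(\tau x/\kappa)\le r(x)\le\min(2\tau|x|,\kappa)\qquad\text{for all }x\ne0 .
\end{equation}
We set $\tau_\kappa=1$ for $\kappa\le2$, and $\tau_\kappa=\{6+\min(\sqrt{2\kappa},4)\}/8\le5/4$ for $\kappa>2$.
\end{definition}

\begin{remark}
Condition (\ref{eq:class}) places $\rho$ between the MCP and the capped-$\ell_1$ penalty of the same
height and the same slope $\lam=\tau\lam_0$ at zero. The MCP $\lam\int_0^{|t|}(1-x/(\gamma\lam))_+dx$ and the
capped-$\ell_1$ penalty $\min(\lam|t|,\gamma\lam^2/2)$ satisfy it with $\kappa=\gamma\tau^2$. SCAD satisfies it
with $\kappa=(\gamma+1)\tau^2$, since its derivative crosses that of the corresponding MCP once, from
above. The $\ell_0$ penalty $(\lam^2/2)I(t\ne0)$ satisfies it with $\kappa=\lam^2/\lam_0^2$ and $\tau=\infty$.
\end{remark}

The upper bounds hold in finite samples. The lower bounds concern sequences with integer $s$ and
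\begin{equation}\label{eq:regime}
s\to\infty,\qquad p/s\to\infty,\qquad s\ln(p/s)/n\to0 .
\end{equation}

\subsection{Upper Bounds for Arbitrary Designs}\label{sec:upper}

The first result extends the constant of \cite{BM07} to all penalties above an MCP.

\begin{theorem}\label{th:basic}
Suppose that $r(x)\ge\kappa\,m(x/\kappa)$ for all $x$, where $\kappa>1$. Then for all $\bX$ and $\bbeta$,
\[
\Risk(\rho;\bX,\bbeta)\le\frac{\kappa}{\kappa-1}\Big\{2\|\rho(\bbeta)\|_1+\frac{5\kappa\lam_0^2s}{\sqrt L}\Big\}.
\]
\end{theorem}

Like (\ref{eq:ZZ}), Theorem~\ref{th:basic} uses only the fact that $\hbbeta$ has no larger a penalized loss than $\bbeta$. The next
theorem makes further use of global optimality.

\begin{theorem}\label{th:sharp}
Let $\rho\in\scrP(\kappa,\tau)$ with $\tau\ge\tau_\kappa$. There is a constant $C_\kappa$, depending only on $\kappa$, such that for
all $\bX$ and $\bbeta$,
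\[
\Risk(\rho;\bX,\bbeta)\le\lam_0^2\Big\{G(\kappa)\|\bbeta\|_0+C_\kappa\frac{\|\bbeta\|_0+s}{\sqrt L}\Big\}.
\]
\end{theorem}

\begin{remark}
Take $\ln s=o(\ln p)$. For the $\ell_0$ penalty, null consistency holds with $\eta\approx\kappa^{-1/2}$, so
(\ref{eq:ZZ}) has the constant $\kappa(\sqrt\kappa+1)/(\sqrt\kappa-1)>11$ in place of $G(\kappa)$. For the MCP
at the universal threshold level, $\eta$ tends to one on orthogonal designs and the constant in (\ref{eq:ZZ}) diverges, while that of Theorem~\ref{th:basic}
stays finite. For $\kappa\ge8$ and $\tau\ge5/4$, Theorem~\ref{th:sharp} removes the factor $(1+\eta)/(1-\eta)$ altogether.
\end{remark}

\subsection{One Design for All Penalties}\label{sec:lower}

\begin{theorem}\label{th:lower}
Under (\ref{eq:regime}) there is a sequence of designs $\bX$ with the following properties.
\begin{itemize}
\item[(i)] If a sequence of penalties has $r(p^3)\to\kappa$ and $r(p^6)\to\kappa$ with $0\le\kappa<\infty$, then
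\[
\liminf\ \sup_{\|\bbeta\|_0\le s}\Risk(\rho;\bX,\bbeta)\big/(\lam_0^2s)\ \ge\ G(\kappa).
\]
\item[(ii)] For every sequence of penalties, bounded or not, this lower limit is at least $4$.
\item[(iii)] For every $\zeta>0$ there are vectors $\bbeta$ with $\|\bbeta\|_0\le s$ such that, with probability
tending to one, $\|\bX\hbbeta-\bX\bbeta\|_2^2/n\ge(2-\zeta)\lam_0^2s$ simultaneously for all global solutions of all penalties.
\end{itemize}
\end{theorem}

Theorems~\ref{th:sharp} and \ref{th:lower} together give the main result.

\begin{corollary}\label{cor:main}
Assume (\ref{eq:regime}). If $\kappa>1$ is fixed and $\rho\in\scrP(\kappa,\tau)$ with $\tau\ge\tau_\kappa$, then
$\Risk^*(\rho)=(G(\kappa)+o(1))\lam_0^2s$. Over all penalties,
\[
\inf_\rho\Risk^*(\rho)=(8+o(1))\,\sigma^2s\ln(p/s)/n .
\]
The infimum is attained asymptotically by the $\ell_0$ penalty with $\lam=\sqrt2\lam_0$, and by the MCP and the
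capped-$\ell_1$ penalty with $\lam=\lam_0$ and $\gamma=2$.
\end{corollary}

\begin{remark}
For $\kappa>2$ and $1\le\tau<\tau_\kappa$, Theorems~\ref{th:basic} and \ref{th:lower} place the constant between $G(\kappa)$ and
$\kappa^2/(\kappa-1)$. The ratio of these is at most $8/7$, and we do not know the exact value. Part (iii) of Theorem~\ref{th:lower} covers
cross-validation and every other data-driven choice of the penalty. We do not claim that its constant is sharp. The designs in
Theorem~\ref{th:lower} have nearly collinear columns, so they do not conflict with results under eigenvalue conditions.
\end{remark}

\begin{remark}
The factors $4$ and $2$ are losses of the method. A standard information argument shows that the minimax risk
is at most $(1+o(1))\lam_0^2s$ on every design. Let $\sigma=1$, give $\bbeta$ a finitely supported prior, and let $S$ be a set of
size $s$ containing its support. Put $\by_u=\sqrt u\bX\bbeta+\bep$. By the I-MMSE identity \cite{GSV}, twice the derivative of the mutual information
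$I(S;\by_u)$ is the Bayes squared error for $\bX\bbeta$ given $\by_u$, minus that given $(\by_u,S)$. The former
decreases in $u$ and the latter is at most $s/u$. Integration over $1/L\le u\le1$ bounds the Bayes squared error at $u=1$ by
$\{2\ln\binom ps+s\ln L\}/(1-1/L)$. The claim follows from the minimax theorem.
\end{remark}

\subsection{The Risk Inflation of $\ell_0$ Regularization}\label{sec:RI}

\begin{theorem}\label{th:RI}
Let $n\ge p\to\infty$.
\begin{itemize}
\item[(i)] For fixed $\kappa>1$, $\RI(2\kappa\ln p)=(2G(\kappa)+o(1))\ln p$. Every choice of $\Lambda$ has
$\RI(\Lambda)\ge(8-o(1))\ln p$, and $\Lambda=4\ln p$ attains this bound.
\item[(ii)] $\RI(2\ln p)\asymp(\ln p)^2/\ln\ln p$.
\end{itemize}
\end{theorem}

\begin{remark}
Thus RIC is not rate optimal for general designs. The example behind (ii) has one true variable, and any
two decoys have correlation $0$ or $1/2$. Part (i) also rules out a general-design risk inflation of $(4+o(1))\ln p$ for a fixed
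$\Lambda$, a figure often attributed to \cite{FG}. We have not traced the source of this discrepancy.
\end{remark}

\section{Technical Proofs}

Divide $\bX$ by $\sqrt n$, coefficients by $\lam_0$, and $\by$ by $\sqrt n\lam_0$, keeping the same symbols. The columns are now unit
vectors and the noise is $\bxi\sim N(0,\bs I/(2L))$. With $\bmu=\bX\bbeta$, the solution $\hbbeta$ minimizes
\[
F(\bb)=\|\bX\bb-\bmu\|_2^2-2\ip{\bX\bb-\bmu}{\bxi}+\|r(\bb)\|_1 .
\]
Put $\bD=\bX\hbbeta-\bmu$ and
\[
V=E\|\bD\|_2^2,\qquad w=E\ip{\bD}{\bxi},\qquad R=E\|r(\hbbeta)\|_1 .
\]
The risk is $\lam_0^2V$. Since $F(\hbbeta)\le F(\bbeta)$, these quantities are finite and
\begin{equation}\label{eq:basic}
V-2w+R\le\|r(\bbeta)\|_1 .
\end{equation}

We begin with two lemmas. The first combines a model selection bound with Maurey's random rounding \cite{Pisier}. Its second
assertion is a form of the exact relaxation in \cite{SBA,She}.

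\begin{lemma}\label{lem:T}
For $\bv\in\R^n$ let $T(\bv)=\sup_{\bb}\{2\ip{\bX\bb-\bv}{\bxi}-\|\bX\bb-\bv\|_2^2-\|\bb\|_0\}$. Then
$ET(\bv)\le5s/\sqrt L$. The supremum is unchanged if $\|\bb\|_0$ is replaced by $\|m(\bb)\|_1$.
\end{lemma}

\begin{proof}
With $\bz_A=\bP_A\bv-\bv$, we have
$T(\bv)=\max_A\{\|\bP_A\bxi\|_2^2+2\ip{\bz_A}{\bxi}-\|\bz_A\|_2^2-|A|\}$. Let $h=2L^2/(2L+1)$. Then
\[
Ee^{h\|\bP_A\bxi\|_2^2}\le(2L+1)^{|A|/2},\qquad
Ee^{h(2\ip{\bz_A}{\bxi}-\|\bz_A\|_2^2)}=e^{(h^2/L-h)\|\bz_A\|_2^2}\le1,
\]
and the two variables are independent. Since $h\ge L-1/2$,
\[
Ee^{hT(\bv)}\le\big(1+\sqrt{2L+1}\,e^{-h}\big)^p\le\exp\big\{s\sqrt{e(2L+1)}\big\}.
\]
Jensen's inequality, $L\ge1$ and $h\ge2L/3$ give the first assertion.

For the second, replace each $b_j$ with $|b_j|<1$, independently, by $\sgn(b_j)$ with probability $|b_j|$ and by zero otherwise. This
preserves the mean of $\bX\bb$. Such a coordinate adds $|b_j|-b_j^2$ to the expected squared norm and $|b_j|$ to the
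expected support size, in total $m(b_j)$. Hence the modified supremum is at most $T(\bv)$. The reverse inequality follows from
$\|m(\bb)\|_1\le\|\bb\|_0$.
\end{proof}

The second lemma supplies the second solution. It is close in spirit to the multiple peaks phenomenon for Gaussian fields \cite{Chatterjee,DEZ}, but we
need an inequality with an exact constant. We use the following form of F\"ollmer's theorem \cite{Follmer,Lehec}. Let $\bW$ be a standard
Brownian motion on $[0,1]$, and change its law by a bounded density $f(\bW_1)$. Put
$\bv_t=\nabla\ln f_t(\bW_t)$, where $f_t(\bx)=E[f(\bW_1)\mid\bW_t=\bx]$ under the original law. Under the new law, $\bW_t-\int_0^t\bv_udu$ is a standard Brownian motion in the
filtration of $\bW$, and $\frac12\int_0^1E\|\bv_t\|_2^2dt$ is the relative entropy of the new law to the original one.

\begin{lemma}\label{lem:couple}
Let $\bZ\sim N(0,\bs I)$ and a random vector $Y$ have any joint law. Let $\bG\in\R^n$ be a square integrable
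function of $(\bZ,Y)$ with countably many values and finite Shannon entropy $H$. On an extended probability space
there is a copy $(\bZ',Y',\bG')$ of $(\bZ,Y,\bG)$ such that $Y'$ is conditionally independent of $(\bZ,Y)$ given $\bZ'$, and
\begin{equation}\label{eq:couple}
E\ip{\bG'}{\bG-\bZ+\bZ'}\le E\|\bG\|_2^2-2E\ip{\bG}{\bZ}+2H .
\end{equation}
\end{lemma}

\begin{proof}
Use an independent Brownian bridge to construct a Brownian motion $\bW$ with $\bW_1=\bZ$. Given $\bG=\bs g$, the law of
$\bW$ has density $P(\bG=\bs g\mid\bW_1)/P(\bG=\bs g)\le1/P(\bG=\bs g)$. Let $\bv_t$ be the corresponding drift. Differentiating the Gaussian
kernel gives
\[
\bv_t=E[\bW_1-\bW_t\mid\bW_t,\bG]/(1-t),\qquad\text{so}\qquad E[\bv_t\mid\bW_t]=0 .
\]
By F\"ollmer's theorem, $\int_0^1E\|\bv_t\|_2^2dt\le2H$, and $\bW'_t=\bW_t-\int_0^t\bv_udu$ is a Brownian motion in the
filtration $\mathscr G_t=\sigma(\bG,\bW_u:u\le t)$. In particular $\bZ'=\bW'_1$ is standard Gaussian and independent of $\bG$.
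Draw $Y'$ from the conditional law of $Y$ given $\bZ$, evaluated at $\bZ'$, with fresh randomness.

Let $\bs a_t(\bx)=E[\bG\mid\bW_t=\bx]$. Then $E[\bG'\mid\mathscr G_t]=\bs a_t(\bW'_t)$. This vector has the same law as
$\bs a_t(\bW_t)=E[\bG-\bv_t\mid\bW_t]$, so its second moment is at most $E\|\bG-\bv_t\|_2^2$. Since $\bG-\bv_t$ is
$\mathscr G_t$-measurable, the Cauchy--Schwarz inequality gives
\[
E\ip{\bG'}{\bG-\bv_t}=E\ip{\bs a_t(\bW'_t)}{\bG-\bv_t}\le E\|\bG-\bv_t\|_2^2 .
\]
Integrate over $t$, and use $\int_0^1\bv_tdt=\bZ-\bZ'$ and $E\ip{\bG}{\bZ'}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:basic}}
Lemma~\ref{lem:T} with $\bv=\bmu/\kappa$ and $\bb=\hbbeta/\kappa$ gives
\[
2w\le V/\kappa+\kappa E\|m(\hbbeta/\kappa)\|_1+5\kappa s/\sqrt L\le V/\kappa+R+5\kappa s/\sqrt L .
\]
By (\ref{eq:basic}), $(1-1/\kappa)V\le\|r(\bbeta)\|_1+5\kappa s/\sqrt L$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}
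For $\kappa\le2$ the result follows from Theorem~\ref{th:basic}. Let $\kappa>2$ and put
\[
a=\min(\sqrt{2\kappa},4),\qquad\theta=1/a,\qquad c=(a-2)/4 .
\]
Then $2<a\le4$, $\kappa\ge a^2/2$ and $\tau\ge\tau_\kappa=1+c/2>1$. Write $s_1=s+\|\bbeta\|_0$. Constants in $O(\cdot)$ depend only on
$\kappa$, and $x\preceq y$ means $x\le y+O(s_1/\sqrt L)$.

Theorem~\ref{th:basic} gives $V=O(s_1)$. Concavity of $m$ on $[0,\infty)$ gives $r\ge\tau_\kappa m$. Lemma~\ref{lem:T} gives
$2w\preceq V+E\|m(\hbbeta)\|_1$. Hence (\ref{eq:basic}) implies $E\|m(\hbbeta)\|_1=O(s_1)$.

\medskip\noindent\emph{Step 1: a low-entropy version of the solution.}
Define $\tbbeta$ by independent rounding, as follows. If $|\hbeta_j|\ge a/(1+c)$, keep $\tbeta_j=\hbeta_j$. Otherwise let $\tbeta_j$ equal
$a\sgn(\hbeta_j)$ with probability $|\hbeta_j|/a$, and zero with the remaining probability. Put
\[
\tD=\bX\tbbeta-\bmu,\qquad A=\supp(\tbbeta),\qquad K=E|A|,\qquad U=E\|\tbbeta-\hbbeta\|_2^2 .
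\]
Then $E[\tD\mid\bxi]=\bD$ and $E\|\tD\|_2^2=V+U$. Since $a/(1+c)>1$, we have $K\le E\|m(\hbbeta)\|_1=O(s_1)$, and also $U\le a^2K$.
Lemma~\ref{lem:T} with $\bv=\theta\bmu$ and $\bb=\theta\tbbeta$ shows that
\begin{equation}\label{eq:D}
D:=\theta(V+U)-2w+aK\succeq0 .
\end{equation}

The component $\tD-\bP_A\tD=\bP_A\bmu-\bmu$ is determined by $A$. Fix an orthonormal basis for the range of each $\bP_A$.
Round the coordinates of $\sqrt{2L}\,\bP_A\tD$ toward zero to obtain an integer vector $\bz$, and let $\bD^\circ$ be the resulting
approximation of $\tD$. It is a function of $(A,\bz)$. The error $\bD^\circ-\tD$ lies in the range of $\bP_A$ and has squared length at
most $|A|/(2L)$. Moreover $\|\bz\|_1\le\sqrt{2L|A|}\,\|\tD\|_2$. The weights $e^{-L|A|-\|\bz\|_1}$ sum to at most
$(1+3e^{-L})^p\le e^{3s}$. By Gibbs' inequality the entropy of $\bD^\circ$ satisfies
\begin{equation}\label{eq:H}
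H\le LK+E\|\bz\|_1+3s\le LK+O(s_1\sqrt L).
\end{equation}

\medskip\noindent\emph{Step 2: a second solution.}
Apply Lemma~\ref{lem:couple} with $\bZ=\sqrt{2L}\,\bxi$, $Y=\tbbeta$ and $\bG=\sqrt{2L}\,\theta\bD^\circ$. Let $\hbbeta'$ be the
solution for the noise $\bxi'=\bZ'/\sqrt{2L}$, and put
\[
\bD'=\bX\hbbeta'-\bmu,\qquad w'=E\ip{\bD'}{\bxi},\qquad Q=E\ip{\bD'}{\tD}.
\]
Divide (\ref{eq:couple}) by $2L\theta$. Replacing $\bD^\circ$ and its copy by $\tD$ and its copy changes each term by
$O(s_1/\sqrt L)$. To see this, use the Cauchy--Schwarz inequality. The errors have second moment $O(s_1/L)$, and each lies in the range of
a projection $\bP_{A_1}$ with $E|A_1|=K$. For any such random set, Lemma~\ref{lem:T} gives
$E\|\bP_{A_1}\bxi\|_2^2\le K+ET(0)=O(s_1)$, and the same holds for $\bxi'$.
By conditional independence, the copy of $\tD$ can then be replaced by its conditional mean $\bD'$. With (\ref{eq:H}) we obtain
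\begin{equation}\label{eq:second}
\theta Q+w-w'\preceq D .
\end{equation}

\medskip\noindent\emph{Step 3: two comparisons.}
The vectors $\hbbeta'$ and $\hbbeta$ have the same law. Taking expectations in $F(\hbbeta)\le F(\hbbeta')$ therefore gives $w'\le w$.
Since $a\ge2$, (\ref{eq:second}) implies
\begin{equation}\label{eq:second2}
Q/2+w-w'\preceq(a/2)D .
\end{equation}
Next we compare $\hbbeta$ with the midpoint $(\tbbeta+\hbbeta')/2$, a use of strong convexity familiar from aggregation \cite{Audibert}.
Let $\psi(x)=\min(\tau|x|,\kappa)$ with $\psi(0)=0$. By (\ref{eq:class}), $r((x+x')/2)\le\psi(x)+\psi(x')$. Jensen's inequality gives
$E\psi(\tbeta_j)\le E\psi(\hbeta_j)$. The expected penalty of the midpoint is thus at most $R^*=2E\|\psi(\hbbeta)\|_1$, and
\[
V-2w+R\le(2V+U+2Q)/4-w-w'+R^* .
\]
Together with (\ref{eq:second2}), this gives $V/2-U/4+R-R^*\preceq(a/2)D$. Multiply by $1-2\theta$. Since
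$(1-2\theta)a/2\le1$, (\ref{eq:D}) yields
\[
(1-2\theta)(V/2-U/4+R-R^*)\preceq D .
\]
By the definition of $D$, $V-2w+R=(1-\theta)V+D-\theta U-aK+R$. Using $(1-2\theta)/4=c\theta$, we conclude that
\begin{equation}\label{eq:main}
V-2w+R\succeq(3/2-2\theta)V+\big\{(2-2\theta)R-(1-2\theta)R^*\big\}-\big\{(1+c)\theta U+aK\big\}.
\end{equation}

\medskip\noindent\emph{Step 4: a scalar inequality.}
We show, one coordinate at a time, that the first brace in (\ref{eq:main}) is at least the second. Let $x=|\hbeta_j|>0$,
$y=x/a$ and $z=\psi(x)$. Put
\[
q(y)=(2+c)y-(1+c)y^2=1-(1-y)\{1-(1+c)y\}.
\]
A rounded coordinate has variance $a^2y(1-y)$. Its contribution to the second brace is therefore $aq(y)$, and this case occurs for $y<1/(1+c)$.
Otherwise the contribution is $a$. In both cases it is at most $a$.

By (\ref{eq:class}), $r(x)\ge2z-z^2/\kappa$, so the contribution to the first brace is at least
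\[
g(z)=2z-2(1-\theta)z^2/\kappa .
\]
Since $\kappa\ge a^2/2$, we have $g(\kappa)=2\theta\kappa\ge a$ and $g(av)\ge ag_0(v)$, where $g_0(v)=2v-4\theta(1-\theta)v^2$.
The function $g_0$ increases strictly from $0$ to $1$ on $[0,v_0]$, where $v_0=1/(2-2\theta)$ and $av_0\le\kappa$.
If $z\ge av_0$, concavity of $g$ gives $g(z)\ge a$, which suffices.

If $z<av_0$, then $z=\tau x$ and $\tau_\kappa y\le z/a<v_0$. Because $1-2\theta=4c/a\ge c$,
\[
4\theta(1-\theta)\tau_\kappa^2\le(1-c^2)(1+c/2)^2\le1+c .
\]
Thus $q(y')\le g_0(\tau_\kappa y')<1$ for all $0\le y'\le y$. As $q(1/(1+c))=1$, this forces $y<1/(1+c)$, and then
$g(z)\ge ag_0(\tau_\kappa y)\ge aq(y)$, as required.

It follows from (\ref{eq:main}) and (\ref{eq:basic}) that $(3/2-2/a)V\preceq\kappa\|\bbeta\|_0$. Finally,
$\kappa/(3/2-2/a)=G(\kappa)$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Let the integer $M\to\infty$ so slowly that $M=o(s)$ and the integers
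\[
d=\lfloor n/(3sM^4)\rfloor,\qquad N=\lfloor p/(3sM^4)\rfloor
\]
satisfy $d/L\to\infty$ and $(\ln N)/L\to1$. There are $N$ unit vectors in $\R^d$ whose pairwise inner products are uniformly
$o(1)$, since independent uniform vectors have this property with probability tending to one. Define the scales
\[
K_i=p^{3i},\qquad\delta_i=p^{-3i-2},\qquad 1\le i\le M+1 .
\]
Then $pK_i\delta_i=1/p$, and every fixed positive multiple of $1/\delta_i$ eventually lies in $[K_i,p^3K_i]$. Within a block we write
$\delta=\delta_i$ and $\bar\delta=(1-\delta^2)^{1/2}$.

A \emph{decoy block} $(k,\ell,i)$ lies in the orthogonal sum $\R^k\oplus\R^\ell\oplus(\R^d)^k$. Let $\bff_1,\ldots,\bff_k$ and
$\be_1,\ldots,\be_\ell$ be the standard bases of the first two summands, and let $\bar{\be}$ be the average of the $\be_h$. Let
$\bu_{g1},\ldots,\bu_{gN}$ be the nearly orthogonal vectors in the $g$-th copy of $\R^d$. The columns are the unit vectors
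\[
\bx_{gj}=\bar\delta\bff_g+\delta\bu_{gj}\quad(g\le k,\ j\le N),\qquad
\bw_h=(k\ell)^{-1/2}\sum_g\bff_g+\be_h-\bar{\be}\quad(h\le\ell).
\]
The signal of amplitude $B$ is $(B\bar\delta/\delta)\sum_g\bff_g$. It is a multiple of $\sum_h\bw_h$, so it is $\ell$-sparse.

A \emph{bias block} lies in $\R^2$ and has the two columns $(\pm\bar\delta,\delta)^\top$ with $\delta=\delta_{M+1}$. Its signal of
amplitude $B$ is $(0,B)^\top$, which is $2$-sparse. Similar two-column blocks are used in \cite{ZWJ}.

The design is the orthogonal sum of $s$ copies of each decoy block with $k,\ell,i\le M$ and $s$ copies of the bias block. Eventually this uses fewer than $n$ rows and
$p$ columns. The remaining columns are copies of an unused coordinate vector. Both $F$ and the loss are sums over the
blocks, so a global solution is a global solution in every block.

Fix $k$ and $\ell$. Call the noise in a decoy block \emph{good} if the following hold.
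\begin{itemize}
\item Its component in $\R^k\oplus\R^\ell$ has length at most $\epsilon$.
\item For all $g$ and $q$, its projection onto the span of any $q$ of the vectors $\bu_{gj}$ has length at most $(1+\epsilon)\sqrt q$.
\item For each $g$, at least $1/\epsilon$ indices $j$ have $\ip{\bu_{gj}}{\bxi}\ge1-\epsilon$, and at least $1/\epsilon$ have
$\ip{\bu_{gj}}{\bxi}\le-1+\epsilon$. We call these the high and the low indices.
\end{itemize}
The noise in a bias block is good if its length is at most $\epsilon$.

If $\epsilon\to0$ slowly enough, the noise in a given block is good with probability tending to one. The first property is clear. For the second, use
$P\{\chi^2_q>q(1+x)^2\}\le e^{-qx^2/2}$ with $x^2=2L+2\sqrt L$. As $N\le e^L$, the union bound is at most $\exp(e^{-\sqrt L})-1$. For the third,
split the indices into a fixed number of nearly equal batches. By Slepian's comparison with equicorrelated variables, the maximum over each batch is at
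least $1-o_P(1)$, and symmetrically for the minimum. Then let the number of batches grow slowly.

The next lemma is deterministic. It concerns any sequence or subsequence of scales $i$, penalties, good noise vectors and
global solutions in one block, with $k,\ell,B$ fixed. Its conclusions are therefore uniform over those choices. Put
\[
\varphi_q=(B-q)^2/q+q(\kappa-1)=B^2/q-2B+q\kappa,\qquad B_\kappa=\min(\kappa,\sqrt{2\kappa}).
\]

\begin{lemma}\label{lem:block}
In a decoy block with amplitude $B$, suppose that $r(K_i)$ and $r(K_{i+1})$ both tend to $\kappa<\infty$.
\begin{itemize}
\item[(a)] If $\kappa<1$, then $\|\bD\|_2\to\infty$.
\item[(b)] If $\kappa\ge1$, $k\varphi_1<\ell\kappa$, and either $B=1$ or $1<B<B_\kappa$, then $\liminf\|\bD\|_2^2\ge kB^2$.
\item[(c)] If $k=\ell=1$ and $1<B<2$, then $\liminf\|\bD\|_2^2\ge B^2/2$ for every $\kappa$.
\end{itemize}
In a bias block with $B^2<2\liminf r(K_{M+1})$, we have $\liminf\|\bD\|_2^2\ge B^2$.
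\end{lemma}

\begin{proof}
It suffices to consider subsequences along which $\|\bD\|_2$ has a finite limit.

(a) Take a high index $j$ and a low index $j'$ in the first group. Add $1/\delta$ to the coefficient of $\bx_{1j}$ and subtract it from that of
$\bx_{1j'}$. The fit changes by $\bu_{1j}-\bu_{1j'}$. By subadditivity the penalty increases by at most $2\kappa+o(1)$. Optimality gives
\[
0\le2-4+2\kappa+2\ip{\bD}{\bu_{1j}-\bu_{1j'}}+o(1).
\]
Average over the high $j$ and the low $j'$. Both averaged vectors have length $o(1)$, so $\kappa\ge1$.

(b) and (c). By (a) we may assume $\kappa\ge1$. In every group give $q$ high indices the coefficient $B/(q\delta)$, and set all other coefficients to zero. This shows that
\begin{equation}\label{eq:trial}
\limsup F(\hbbeta)\le k\varphi_q\qquad\text{for each fixed }q\ge1 .
\end{equation}
Let $b_{gj}$ and $\alpha_h$ be the coefficients of $\bx_{gj}$ and $\bw_h$ in $\hbbeta$. Let $\bar\alpha$ be the average of the $\alpha_h$, and put
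$\nu=\bar\alpha(\delta/\bar\delta)\sqrt{\ell/k}$. We have the orthogonal decomposition
\begin{equation}\label{eq:decomp}
\bD=\sum_h(\alpha_h-\bar\alpha)\be_h+\frac{\bar\delta}{\delta}\sum_g\Big(\delta\sum_jb_{gj}+\nu-B\Big)\bff_g
+\sum_g\delta\sum_jb_{gj}\bu_{gj}.
\end{equation}
Call $b_{gj}$ large if $|b_{gj}|\ge K_i$. The other coefficients have $\delta\sum|b_{gj}|\le1/p$. Let $q_g$ be the number of large
coefficients in group $g$, and let $t_g$ be the length of their contribution to the last sum in (\ref{eq:decomp}). Then
$\|\bD\|_2^2\ge\sum_gt_g^2-o(1)$, and
\[
F(\hbbeta)\ge\sum_g\big\{t_g^2-2(1+\epsilon)t_g\sqrt{q_g}+q_gr(K_i)\big\}+\sum_hr(\alpha_h)-o(1).
\]
The $t_g$ are bounded, so (\ref{eq:trial}) shows that the $q_g$ are bounded. Pass to a subsequence along which the $q_g$ are constant and the $t_g$
converge, and denote the limits by $t_g$ again. The $g$-th brace tends to
\[
\Phi_g=(t_g-\sqrt{q_g})^2+q_g(\kappa-1)\ge0 .
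\]

Suppose $|\nu|$ stays away from zero along a further subsequence. Since $\alpha_h-\bar\alpha=O(1)$, all $|\alpha_h|$ then exceed $K_i$, and $\liminf F(\hbbeta)\ge\ell\kappa$.
This contradicts (\ref{eq:trial}), because $k\varphi_1<\ell\kappa$ in both (b) and (c). Hence $\nu\to0$, and (\ref{eq:decomp}) gives
$\delta\sum_jb_{gj}\to B$ for each $g$. By near orthogonality and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:t}
q_g\ge1,\qquad t_g\ge B/\sqrt{q_g},\qquad\Phi_g\ge(B-q_g)_+^2/q_g+q_g(\kappa-1).
\end{equation}
In addition, $\sum_g\Phi_g\le k\varphi_q$ for all $q$ by (\ref{eq:trial}).

If $B=1$, then $\varphi_1=\kappa-1$, and these inequalities force $t_g=\sqrt{q_g}\ge1$ for all $g$.
If $1<B<B_\kappa$, the bound on $\Phi_g$ in (\ref{eq:t}) equals $\varphi_1$ for $q_g=1$ and exceeds it for $q_g\ge2$. For $B\le2$ this follows from
$(B-1)^2\le B-1<\kappa-1$. For $B>2$ it follows from $\varphi_2-\varphi_1=\kappa-B^2/2>0$ and $\varphi_1<3\kappa-4<3(\kappa-1)$. Thus
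$q_g=1$ and $t_g\ge B$ for all $g$, which proves (b).

In (c), (\ref{eq:t}) gives $t_1\ge B/\sqrt2$ if $q_1\le2$. If $q_1\ge3$, then $\Phi_1\le\varphi_2$ gives
$t_1\ge\sqrt3-(2-B)/\sqrt2\ge B/\sqrt2$.

In a bias block, $\bD=(\bar\delta(\hbeta_1-\hbeta_2),\,\delta(\hbeta_1+\hbeta_2)-B)^\top$ and $F(0)=B^2+o(1)$. If both coefficients were at least
$K_{M+1}$ in absolute value, we would eventually have $F(\hbbeta)\ge2r(K_{M+1})-\epsilon^2>F(0)$. So one of them is smaller. Their difference is bounded, and hence
$\delta(\hbeta_1+\hbeta_2)\to0$.
\end{proof}

We now prove the three parts of the theorem.

(i) We prove the bound whenever $r(K_i)$ and $r(K_{i+1})$ tend to $\kappa$ for some sequence $i\le M$. The stated case is $i=1$. Put a
signal of amplitude $B$ in $\lfloor s/\ell\rfloor$ copies of the decoy block $(k,\ell,i)$. If $\kappa<1$, Lemma~\ref{lem:block}(a) gives
$V/s\to\infty$. If $\kappa=1$, part (b) with $B=\ell=1$ gives $\liminf V/s\ge k$, and $k$ is arbitrary. If $\kappa>1$, part (b) gives
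$\liminf V/s\ge(k/\ell)B^2$ whenever $1<B<B_\kappa$ and $k/\ell<\kappa/\varphi_1$. These bounds approach
\[
\kappa B_\kappa^2/(B_\kappa^2-2B_\kappa+\kappa),
\]
which is $G(\kappa)$ for $\kappa\le8$. For $\kappa\ge8$, use $\lfloor s/2\rfloor$ bias blocks with $B^2$ just below $2\kappa$.

(ii) We may argue along subsequences. If $r(K_{M+1})\ge4$, use $\lfloor s/2\rfloor$ bias blocks with $B^2$ just below $8$. Otherwise
some $i\le M$ has $r(K_{i+1})-r(K_i)\le4/M$. Along a further subsequence both values tend to some $\kappa\le4$, and the proof of (i) gives
the bound $G(\kappa)\ge4$.

(iii) Fix $0<\omega<1$ and $1<B<2$ with $(1-\omega)B^2/2>2-\zeta$, and let $J=5/\omega$. Put a signal of amplitude $\sqrt J$ in
$\lfloor\omega s/2\rfloor$ bias blocks. For every $i\le M$, put a signal of amplitude $B$ in $\lfloor(1-\omega)s/M\rfloor$ decoy blocks
$(1,1,i)$. By Markov's inequality, with probability tending to one the noise is good in all but $o(s)$ of these blocks. This event does not
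depend on the penalty.

On this event, consider any penalty. If $r(K_{M+1})\ge J$, the bias blocks contribute a loss of at least $(5/2-o(1))s$. Otherwise, all but at most
$J\sqrt M$ scales satisfy $r(K_{i+1})-r(K_i)\le M^{-1/2}$. Each block with signal and good noise at such a scale has loss at least $B^2/2-o(1)$, uniformly.
Indeed, a violating sequence would have a subsequence with $r(K_i)\to\kappa\in[0,J]$, contrary to Lemma~\ref{lem:block}(c). The total loss is then at least
$(1-\omega-o(1))sB^2/2$. \qed

\subsection{Proof of Theorem~\ref{th:RI}}
(i) For the upper bound apply Theorem~\ref{th:sharp} with $s=1$ and $\tau=\infty$. For the lower bounds apply
Theorem~\ref{th:lower}(i) and (ii) with $s=\lfloor\sqrt{\ln p}\rfloor$, for which $L/\ln p\to1$.

(ii) Apply Theorem~\ref{th:basic} with $s=\sqrt{\ln p}$ and $\kappa=(\ln p)/L$. Then
$\kappa/(\kappa-1)=2\ln p/\ln\ln p$ and $s/\sqrt L\to1$, which gives the upper bound.

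For the lower bound we return to the noise $\bep$, with $\sigma=1$ and $\Lambda=2\ln p$. The fit does not depend on the lengths of the columns. Let
$k=\lfloor\ln p/(16\ln\ln p)\rfloor$ and $N=\lfloor p/(2k)\rfloor$. Take orthonormal vectors $\bff_g,\bu_{gj}$ for $g\le k$ and $j\le N$.
The design has the columns $\bff_g+\bu_{gj}$, and all its other columns equal $\bx_0=\sum_g\bff_g$. Let $\bX\bbeta=\sqrt\Lambda\,\bx_0$ with
$\|\bbeta\|_0=1$, and let $F$ be the $\ell_0$ criterion minus $\|\bep\|_2^2$.

Put $Z_{gj}=\ip{\bu_{gj}}{\bep}$ and $z=(\Lambda-8\ln\ln p)^{1/2}$. The normal tail estimate gives $pP(|Z_{11}|>\sqrt\Lambda)\to0$, and
$NP(Z_{11}>z)\ge(\ln p)^2$ for large $p$. Thus, with probability tending to one,
\[
\max_{g,j}|Z_{gj}|\le\sqrt\Lambda,\qquad\min_g\max_jZ_{gj}\ge z,\qquad\sum_g\ip{\bff_g}{\bep}^2\le2k\le\Lambda/16 .
\]
On this event, giving the coefficient $\sqrt\Lambda$ to the best column of each group shows that
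\[
F(\hbbeta)\le2k\sqrt\Lambda(\sqrt\Lambda-z)\le2k(\Lambda-z^2)\le\Lambda/2 .
\]
On the other hand, every $\bb$ satisfies
\[
F(\bb)\ge-\Lambda/16+\sum_{b_{gj}\ne0}(|b_{gj}|-\sqrt\Lambda)^2+\Lambda\,I\{\bb\text{ uses a copy of }\bx_0\}.
\]
Hence $\hbbeta$ uses no copy of $\bx_0$, and each of its nonzero coefficients is at least $\sqrt\Lambda/4$ in absolute value. A group with
a nonzero coefficient contributes at least $\Lambda/16$ to the loss, and a group with none contributes $\Lambda$. The loss is therefore at least
$k\Lambda/16\asymp(\ln p)^2/\ln\ln p$. \qed

\begin{thebibliography}{99}

\bibitem{AG}
F.~Abramovich and V.~Grinshtein.
MAP model selection in Gaussian regression.
{\em Electronic Journal of Statistics}, 4:932--949, 2010.

\bibitem{Audibert}
J.-Y. Audibert.
Progressive mixture rules are deviation suboptimal.
In {\em Advances in Neural Information Processing Systems 20}, 2007.

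\bibitem{BM01}
L.~Birg\'e and P.~Massart.
Gaussian model selection.
{\em Journal of the European Mathematical Society}, 3:203--268, 2001.

\bibitem{BM07}
L.~Birg\'e and P.~Massart.
Minimal penalties for Gaussian model selection.
{\em Probability Theory and Related Fields}, 138:33--73, 2007.

\bibitem{BTW}
F.~Bunea, A.~Tsybakov, and M.~Wegkamp.
Aggregation for Gaussian regression.
{\em Annals of Statistics}, 35:1674--1697, 2007.

\bibitem{Chatterjee}
S.~Chatterjee.
{\em Superconcentration and Related Topics}.
Springer, 2014.

\bibitem{DEZ}
J.~Ding, R.~Eldan, and A.~Zhai.
On multiple peaks and moderate deviations for the supremum of a Gaussian field.
{\em Annals of Probability}, 43:3468--3493, 2015.

\bibitem{DJHS}
D.~Donoho, I.~Johnstone, J.~Hoch, and A.~Stern.
Maximum entropy and the nearly black object.
{\em Journal of the Royal Statistical Society, Series B}, 54:41--81, 1992.

\bibitem{FL}
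J.~Fan and R.~Li.
Variable selection via nonconcave penalized likelihood and its oracle properties.
{\em Journal of the American Statistical Association}, 96:1348--1360, 2001.

\bibitem{FZ}
L.~Feng and C.-H. Zhang.
Sorted concave penalized regression.
{\em Annals of Statistics}, 47:3069--3098, 2019.

\bibitem{Follmer}
H.~F\"ollmer.
An entropy approach to the time reversal of diffusion processes.
In {\em Stochastic Differential Systems}, pages 156--163. Springer, 1985.

\bibitem{FG}
D.~Foster and E.~George.
The risk inflation criterion for multiple regression.
{\em Annals of Statistics}, 22:1947--1975, 1994.

\bibitem{FKT}
D.~Foster, H.~Karloff, and J.~Thaler.
Variable selection is hard.
arXiv:1412.4832, 2014.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u.
Mutual information and minimum mean-square error in Gaussian channels.
{\em IEEE Transactions on Information Theory}, 51:1261--1282, 2005.

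\bibitem{Lehec}
J.~Lehec.
Representation formula for the entropy and functional inequalities.
{\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49:885--899, 2013.

\bibitem{Pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
In {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e~5. \'Ecole Polytechnique, 1981.

\bibitem{She}
Y.~She.
On the finite-sample analysis of $\Theta$-estimators.
{\em Electronic Journal of Statistics}, 10:1874--1895, 2016.

\bibitem{SBA}
E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert.
A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem.
{\em SIAM Journal on Imaging Sciences}, 8:1607--1639, 2015.

\bibitem{SC}
W.~Su and E.~Cand\`es.
SLOPE is adaptive to unknown sparsity and asymptotically minimax.
{\em Annals of Statistics}, 44:1038--1068, 2016.

\bibitem{WZ}
Z.~Wu and H.~Zhou.
Model selection and sharp asymptotic minimaxity.
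{\em Probability Theory and Related Fields}, 156:165--191, 2013.

\bibitem{Zhang}
C.-H. Zhang.
Nearly unbiased variable selection under minimax concave penalty.
{\em Annals of Statistics}, 38:894--942, 2010.

\bibitem{ZZ}
C.-H. Zhang and T.~Zhang.
A general theory of concave regularization for high-dimensional sparse estimation problems.
{\em Statistical Science}, 27:576--593, 2012.

\bibitem{ZWJ}
Y.~Zhang, M.~Wainwright, and M.~Jordan.
Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators.
{\em Electronic Journal of Statistics}, 11:752--799, 2017.

\end{thebibliography}

\end{document}
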